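# Divide, Interact, Remember: Sharp Invariance Bounds for Two-System Samplers That Never Stop Adapting

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-system sampler, each half of an ensemble tunes the Markov kernel of the other half. Chok, Lee, Paulin and Vasil proved that the product target $\rho^{\otimes 2N}$ is invariant when the tuning has no memory or has been frozen. We remove this restriction and determine what it costs. Let each half keep a running average with weight $a\in[0,1]$, so that $a=1$ and $a=0$ are the two exact cases. Under drift, minorization and Lipschitz conditions, the ensemble comes geometrically fast within $C_Na^2(1-a)$ of $\rho^{\otimes 2N}$ in total variation. If the kernel and statistic are smooth, the long-run bias of a particle is $O(a^3/N^2)$, uniformly in $a$ and $N$. An ensemble that tunes itself can have bias of order $a/N$. For a ring of $m$ subsystems, our bounds become $C_Na^m(1-a)$ and $O(a^{2m-1}/N^m)$, and an example shows that these exponents are optimal. With the usual weights of order $1/t$, each particle converges at rate $t^{-(2m-1)}$ although adaptation never stops. We verify the assumptions for truncated Langevin and random-walk proposals.

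## 1 Introduction

The efficiency of a Monte Carlo sampler often depends on a tuning parameter, such as a proposal covariance, that must be learned from the sampler's own output. This creates feedback: a particle influences the kernel that later moves it. The target $\rho$ can then fail to be preserved even though every individual kernel preserves it.

There are three standard ways to control this feedback. *Mean-field samplers* dilute it over many particles. *Adaptive samplers* dilute it over many iterations. *Ensemble-chain samplers* remove it by tuning the moving particles from the current positions of particles held fixed.

Chok et al. (2025) connect these methods through two subsystems that tune each other in turn. Their central guarantee is exact invariance of $\rho^{\otimes 2N}$ at finite $N$ (their Lemma 1 and Appendix A.4). It requires the parameter to depend only on the present state of the opposite subsystem. Their best-performing algorithms use running averages instead, which allow a small ensemble to learn a large covariance matrix. For those algorithms, the guarantee applies only after adaptation has been switched off.

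We extend the discrete-time guarantee to samplers with memory. Our contributions are as follows.

- We prove a **product bound** for the whole ensemble (Theorem 1). For general history-dependent rules, the error is controlled by the product of the subsystems' adaptation rates. In particular, only one subsystem needs diminishing adaptation.
- We obtain a **single estimate containing both exact cases** (Corollary 2). At constant weight $a$, the two-system error is of order $a^2(1-a)$.
- We prove a **higher-order bound, uniform in time and ensemble size** (Theorem 3). The bias of a particle is $O(a^3/N^2)$ for two subsystems and $O(a^{2m-1}/N^m)$ for $m$ subsystems.
- We give **matching lower bounds** (Theorem 4). They also show that exact invariance can fail for every $0<a<1$.

For smooth kernels, the worst-case orders of the one-particle bias are as follows, apart from a geometric transient.

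| Scheme | Constant weight $a\le 1/2$ | Weights of order $1/t$ |
|---|---|---|
| One system (lower bound) | $a/N$ | $N^{-1}t^{-1}$ |
| Two systems (both bounds) | $a^3/N^2$ | $N^{-2}t^{-3}$ |
| $m$ systems (both bounds) | $a^{2m-1}/N^m$ | $N^{-m}t^{-(2m-1)}$ |

**Paper overview.** Section 2 discusses earlier work, and Section 3 defines the samplers. Section 4 states the main results. Section 5 applies them to Metropolis-adjusted algorithms. The proofs are in Appendix A.

*Notation.* The target $\rho$ is a probability measure on a standard Borel space $\mathsf X$. The parameter set $\Gamma$ is a compact convex subset of a Euclidean space with nonempty interior. For $\mathbf x\in\mathsf X^N$, put $\delta_{\mathbf x}=N^{-1}\sum_i\delta_{x_i}$. For a signed measure $\xi$, put $\|\xi\|_f=\int f\,d|\xi|$ and $\|\xi\|_{\rm TV}=\int d|\xi|$. The constants $C<\infty$ and $\kappa\in(0,1)$ may increase from line to line. They may depend on $m$ and on the constants in the assumptions, but not on $N$, on time, or on the adaptation schedule. Dependence on $N$ is shown by a subscript.

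## 2 Related Work

**Split ensembles.** Tuning from a complementary set of particles appears in Goodman and Weare (2010), Foreman-Mackey et al. (2013) and Leimkuhler et al. (2018). Hoffman and Sountsov (2022) arrange several groups in a cycle, as we do. The exactness of these schemes, and that of Chok et al. (2025), rests on using current positions only. Other ensemble methods remove adaptation bias by eventually fixing their parameters; see Robnik and Seljak (2026).

**Mean-field limits.** Vaes (2024) proves sharp propagation of chaos for ensemble Langevin dynamics. Tan and Chen (2026a,b) prove geometric ergodicity and, in the Gaussian case, a time-uniform mean-field limit. These dynamics have no memory. For general mean-field diffusions, the optimal error of a fixed marginal is of order $1/N$ in total variation (Lacker and Le Flem, 2023; Arnese and Lacker, 2026). Our order $N^{-m}$ comes from the ring structure and the common invariant law of the kernels.

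**Adaptive MCMC.** Running-average adaptation goes back to Haario et al. (2001). Roberts and Rosenthal (2007) prove convergence under diminishing adaptation by comparison with a frozen chain. Quantitative results include Andrieu and Atchadé (2007) and Brown and Rosenthal (2024). Atchadé and Wang (2015) obtain the sharp rate $1/t$ for an importance-resampling scheme. The general bounds known to us are at best linear in the adaptation rate, which Theorem 4 shows to be unavoidable for self-tuning. Our proof of Theorem 1 starts from the freezing idea, but takes a mixed difference in $m$ separate freezing times.

**Cross-fitting.** In semiparametric statistics, sample splitting removes own-observation bias, and doubly robust estimators leave a product of errors (Chernozhukov et al., 2018; Newey and Robins, 2018). Our results are analogous. Here the groups are dependent, because each has been driving another throughout the run.

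## 3 Background

### 3.1 Two-System and Ring Samplers

Let $(P_\theta)_{\theta\in\Gamma}$ be a measurable family of Markov kernels on $\mathsf X$, and write $\mathbf P_\theta=P_\theta^{\otimes N}$. Subsystem $b\in\mathbb Z/m\mathbb Z$ holds particles $\mathbf X^b_t=(X^{b,i}_t)_{i\le N}$ and a parameter $\Theta^b_t\in\Gamma$. At step $t\ge1$, only subsystem $b\equiv t\pmod m$ moves. Conditionally on the past,

$$
\mathbf X^b_t\sim \mathbf P_{\Theta^{b+1}_{t-1}}(\mathbf X^b_{t-1},\cdot). \tag{1}
$$

In the *running-average sampler*, that subsystem then updates its own parameter:

$$
\Theta^b_t=(1-a_t)\Theta^b_{t-1}+a_t\Phi(\mathbf X^b_t). \tag{2}
$$

The other parameters are unchanged. Here $\Phi:\mathsf X^N\to\Gamma$ is measurable, and the weights $a_t\in[0,1]$ are deterministic. They need not be monotone, so scheduled restarts are allowed.

We write $\mathbf X_t$ for all $mN$ particles and put $\pi=\rho^{\otimes mN}$. The case $m=2$ is the two-system sampler, and $m=1$ is the self-tuning one-system sampler. Unless stated otherwise, $m\ge2$.

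### 3.2 Assumptions

**Assumption 1 (Drift and minorization).** Each $P_\theta$ preserves $\rho$. There are $V:\mathsf X\to[1,\infty)$, $\lambda\in(0,1)$ and $L_0<\infty$ with $P_\theta V\le\lambda V+L_0$ for all $\theta$. For every $R$, there are $\epsilon_R>0$ and a probability measure $\nu_R$ such that $P_\theta(x,\cdot)\ge\epsilon_R\nu_R$ for all $\theta$ and all $x$ with $V(x)\le R$. Initially, $\max_{b,i}\mathbb EV(X_0^{b,i})\le C$.

**Assumption 2 (Lipschitz kernel).** For $\beta\in[0,1]$,
$$\|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|_{V^\beta}\le CV^\beta(x)|\theta-\theta'|.$$

The next two assumptions are needed only for Theorem 3.

**Assumption 3 (Smooth kernel).** The map $\theta\mapsto P_\theta(x,\cdot)$ is $C^\infty$ in the norm $\|\cdot\|_V$. For every multi-index $\alpha$ and every $\beta\in[0,1]$,
$$\|\partial_\theta^\alpha P_\theta(x,\cdot)\|_{V^\beta}\le C_\alpha V^\beta(x).$$

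**Assumption 4 (Locally smooth statistic).** We have $\Phi(\mathbf x)=\Psi_N(\delta_{\mathbf x}(\phi))$, where $\phi$ takes values in a Euclidean space and $|\phi|\le C_\beta V^\beta$ for every $\beta>0$. The map $\Psi_N$ is measurable and $\Gamma$-valued. For all sufficiently large $N$, it is $C^\infty$ on a fixed ball around $\rho(\phi)$, with each derivative bounded there uniformly in $N$.

We do not assume reversibility or weak interaction.

## 4 A Two-System Approach for Samplers with Memory

For a nonnegative sequence $(a_s)$, define its recent size by
$$\bar a_t=\max_{1\le s\le t}\kappa^{t-s}a_s,$$
where $\kappa$ is the constant in the statement at hand. Constant weights give $\bar a_t=a$. Weights $a_t=O(t^{-\gamma})$ give $\bar a_t=O(t^{-\gamma})$.

### 4.1 The Whole Ensemble

**Theorem 1 (Product bound).** *Suppose Assumptions 1 and 2 hold and the particles follow (1). Let $\Theta^b_t$ be any measurable function of the initial data and of $\mathbf X^b_1,\dots,\mathbf X^b_t$. Suppose that $|\Theta^b_t-\Theta^b_{t-1}|\le\Delta^b_t$ on every path, with $\Delta_t^b$ deterministic. Then, for all $N,t\ge1$,*
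$$
\|\operatorname{Law}(\mathbf X_t)-\pi\|_{\rm TV}\le CN\kappa^t+CN^m\prod_{b=1}^m\bar\Delta^b_t .
$$

Since $\Gamma$ is bounded, the whole ensemble converges to $\pi$ as soon as $\Delta^b_t\to0$ for one $b$. If one parameter is frozen, convergence is geometric. In both cases, the other parameters may keep changing by order one forever.

**Corollary 2 (Constant weights).** *Under Assumptions 1 and 2, there are $C_N<\infty$ and $\kappa_N<1$ such that the sampler (1)–(2) with $a_t\equiv a$ satisfies*
$$
\|\operatorname{Law}(\mathbf X_t)-\pi\|_{\rm TV}\le C_N\big(\kappa_N^t+a^m(1-a)\big)
$$
*for all $a\in[0,1]$ and $t\ge1$.*

The zeros at $a=0$ and $a=1$ are the frozen and memoryless cases of Chok et al. (2025).

### 4.2 Individual Particles

**Theorem 3 (Higher-order bias).** *Suppose Assumptions 1, 3 and 4 hold for the sampler (1)–(2). Suppose the law of $(\mathbf X_0,\Theta_0)$ is invariant under permutations of the particles within each subsystem. Let $I$ be a set of particle labels meeting exactly $r\ge1$ subsystems, and let $|f_\iota|\le1$ be measurable. Then*
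$$
\Big|\mathbb E\prod_{\iota\in I}f_\iota(X^\iota_t)-\prod_{\iota\in I}\rho(f_\iota)\Big|
\le C\kappa^t+C\,\frac{\bar a_t^{\,2m-r}}{N^m},
$$
*where the constants may also depend on $|I|$. In particular, every particle satisfies*
$$
\|\operatorname{Law}(X^{b,i}_t)-\rho\|_{\rm TV}\le C\kappa^t+C\,\frac{\bar a_t^{\,2m-1}}{N^m}.
$$

The exponents reflect a counting rule, proved in Appendix A.4. We expand in the fluctuations of $\Phi$, each of which has size $N^{-1/2}$ and enters with weight $a$. A term survives mixing only if every subsystem carries at least two centered factors. Of these $2m$ factors, at most $r$ come from the test functions.

### 4.3 Sharpness

Let $\mathsf X=\{-1,1\}$, let $\rho$ be uniform, and put
$$
\Gamma=[-1,1],\qquad P_\theta(x,y)=\frac12\Big(1+\frac{1+\theta}{4}xy\Big),\qquad \Phi(\mathbf x)=\frac1N\sum_ix_i. \tag{3}
$$
Assumptions 1–4 hold with $V\equiv1$.

**Theorem 4 (Lower bounds).** *Run (1)–(3) from $\mathbf X_0\sim\pi$ and $\Theta_0=0$. Let $t\ge2m^2$, and let $a_-$ and $a_+$ be the smallest and largest weights among the last $2m^2$ steps. For every set $B$ of $r\ge1$ subsystems,*
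$$
\mathbb E\prod_{b\in B}X^{b,1}_t\ \ge\ 4^{-2m^2}\,\frac{a_-^{\,2m-r}(1-a_+)}{N^m}.
$$
*For $m=1$ and $t\ge2$, we have instead $\mathbb EX^{1,1}_t\ge a_{t-1}/(4N)$.*

These test functions are bounded by one and have mean zero under $\pi$. Taking $r=m$ shows that $a^m(1-a)$ is the correct order in Corollary 2 on all of $[0,1]$. Theorem 3 is attained jointly in $a$ and $N$, for every $r$, whenever the constant weight $a$ is bounded away from one. It is also attained for $a_t=1/(K_0+t)$ with $K_0\ge1$.

## 5 Algorithmic Realizations

Let $\rho$ be a positive $C^1$ density on $\mathbb R^d$ satisfying the tail conditions of Jarner and Hansen (2000):
$$
\lim_{|x|\to\infty}\frac{x\cdot\nabla\log\rho(x)}{|x|}=-\infty,\qquad
\limsup_{|x|\to\infty}\frac{x\cdot\nabla\log\rho(x)}{|x|\,|\nabla\log\rho(x)|}<0. \tag{4}
$$
These conditions allow multimodal targets. Take $\Gamma=\{\varepsilon I_d\preceq\theta\preceq K_{\rm cov}I_d\}$ with $0<\varepsilon<K_{\rm cov}$, and the proposal
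$$q_\theta(x,\cdot)=\mathcal N\big(x+h\theta D(x),\,2h\theta\big),$$
where $h>0$ and $D$ is bounded and measurable. A truncated gradient gives truncated MALA, and $D=0$ gives random-walk Metropolis.

Given the Hastings ratio $R$, we accept with probability $\min(1,R)$ or with the *softened* probability $(1+R^{-\gamma})^{-1/\gamma}$, for a fixed $\gamma\ge1$. The latter is Barker's rule when $\gamma=1$. It is always at least $2^{-1/\gamma}\min(1,R)$.

**Proposition 5.** *Under (4), the kernel conditions in Assumptions 1 and 2 hold for both acceptance rules, with $V=(\rho/\sup\rho)^{-\sigma}$ for some $\sigma\in(0,1)$. Assumption 3 holds for the softened rule, and also for the Metropolis rule when $D=0$.*

*For $N\ge2$, let $\Phi$ be the sample covariance, scaled down if necessary to operator norm $K_{\rm cov}-\varepsilon$, plus $\varepsilon I_d$. Then Assumption 4 holds if $\|\operatorname{Cov}(\rho)\|_{\rm op}<K_{\rm cov}-\varepsilon$.*

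Consider Algorithm 3 of Chok et al. (2025), their adaptive two-system MALA, with adaptation never switched off. It is (1)–(2) with this $\Phi$, with $m=2$, and with $a_t=1/(K_0+t)$. Under (4) and the initial moment bound, Theorem 1 gives
$$
\|\operatorname{Law}(\mathbf X_t)-\rho^{\otimes2N}\|_{\rm TV}\le CN^2t^{-2}.
$$
With softened acceptance, an exchangeable start and a cap as in Proposition 5, Theorem 3 gives
$$
\|\operatorname{Law}(X_t^{b,i})-\rho\|_{\rm TV}\le C\big(\kappa^t+N^{-2}t^{-3}\big).
$$

## 6 Conclusion

Memory destroys the exact invariance of a two-system sampler, but only at high order. Splitting an ensemble in two reduces the worst-case bias from at least order $a/N$ to order $a^3/N^2$. Each further subsystem gains another factor of order $a^2/N$.

These results concern bias and do not assert a reduction in variance. We have not tracked the dependence on dimension or on $m$, and the factor $N^m$ in Theorem 1 is not claimed to be sharp. The factor $1-a$ in the upper bound is proved only for fixed $N$. We have also not verified the assumptions for the kinetic MAKLA kernels.

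## Appendix A. Detailed Proofs

### A.1 Products of kernels

The drift condition gives $\rho(V)<\infty$. For any adaptation rule, it also gives
$$
\sup_{t,b,i}\mathbb EV(X^{b,i}_t)\le C. \tag{5}
$$

We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose $PV\le\lambda V+L_0$ and $P(x,\cdot)\ge\epsilon\nu$ on $\{V\le R\}$ for some $R>2L_0/(1-\lambda)$. Then there are $c>0$ and $\kappa<1$, depending only on $\lambda,L_0,R,\epsilon$, such that
$$\|\xi P\|_{1+cV}\le\kappa\|\xi\|_{1+cV}$$
for every signed measure $\xi$ of total mass zero.

For $\vartheta\in\Gamma^n$, write $P_\vartheta=P_{\vartheta_1}\cdots P_{\vartheta_n}$. The empty product is the identity.

**Lemma 6.** *Under Assumption 1, for each $\beta\in(0,1]$ there are $C$ and $\kappa$ with*
$$
\|P_\vartheta(x,\cdot)-\rho\|_{V^\beta}\le C\kappa^nV^\beta(x). \tag{6}
$$
*If Assumption 3 also holds, then $\partial_\vartheta^\alpha(P_\vartheta(x,\cdot)-\rho)$ satisfies (6) with the same $\kappa$ and with $C$ depending on $|\alpha|$. Under Assumptions 1 and 2,*
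$$
\|P_\vartheta(x,\cdot)-P_{\vartheta'}(x,\cdot)\|_V\le Cn\kappa^nV(x)\max_j|\vartheta_j-\vartheta'_j|. \tag{7}
$$

*Proof.* By Jensen's inequality, $V^\beta$ satisfies a common drift condition. Hence all $P_\theta$ contract zero-mass measures in a single norm equivalent to $\|\cdot\|_{V^\beta}$. Since $P_\vartheta(x,\cdot)-\rho=(\delta_x-\rho)P_\vartheta$, this proves (6).

Differentiation replaces at most $|\alpha|$ factors by bounded operators that preserve zero mass. The other factors still contract. For (7), telescope the difference into $n$ products applied to $\delta_x-\rho$, each containing one factor $P_{\vartheta_j}-P_{\vartheta'_j}$. ∎

### A.2 The product bound

*Proof of Theorem 1.* Fix $t$. For $\mathbf s\in\{0,\dots,t\}^m$, let $\nu_{\mathbf s}$ be the law of $\mathbf X_t$ when parameter $b$ is frozen at time $s_b$. That is, $\Theta^b_v$ is replaced by $\Theta^b_{v\wedge s_b}$. The true law is $\nu_{(t,\dots,t)}$. Define
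$$
\chi_{\mathbf s}=\sum_{\mathbf e\in\{0,1\}^m}(-1)^{|\mathbf e|}\nu_{\mathbf s-\mathbf e}.
$$
Telescoping in each coordinate gives
$$
\sum_{\mathbf s\in\{1,\dots,t\}^m}\chi_{\mathbf s}
=\sum_{\mathbf s\in\{0,t\}^m}(-1)^{\#\{b:s_b=0\}}(\nu_{\mathbf s}-\pi). \tag{8}
$$
We may subtract $\pi$ on the right because the signs sum to zero.

**Boundary terms.** Suppose $s_c=0$, and condition on the initial data. Subsystem $c-1$ now uses a known parameter, so the ring is cut. Using independent randomness for each subsystem, we can generate their entire paths in the order $c-1,c-2,\dots,c-m\equiv c$.

Given the earlier paths in this order, each subsystem consists of $N$ independent inhomogeneous chains making at least $\lfloor t/m\rfloor$ moves. By (6), its endpoint law is within $C\kappa^t\sum_iV(X_0^{b,i})$ of $\rho^{\otimes N}$. Replace the endpoints by independent samples from $\rho^{\otimes N}$, working backwards through the order. This gives
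$$
\|\nu_{\mathbf s}-\pi\|_{\rm TV}\le CN\kappa^t. \tag{9}
$$

**Mixed differences.** Now let $\mathbf s\in\{1,\dots,t\}^m$. Choose $c$ with $s_c=\min_bs_b$, and put $n=t-s_c$. The $2^m$ particle systems in $\chi_{\mathbf s}$ all follow the true dynamics through step $s_c$. Condition on that history.

Both possible frozen values of $\Theta^c$ are now known. The remaining paths can therefore be generated in the same order as before, by a composition of $m$ kernels. The kernel generating path $b$ depends on $\mathbf e$ only through $e_{b+1}$. Consequently, the alternating sum over $\mathbf e$ is a composition of $m$ differences of kernels.

In the difference for subsystem $b$, the two parameter sequences are computed from the same input. They differ by at most $\Delta^{b+1}_{s_{b+1}}$ at each step. Telescoping over particles and moves, Assumption 2 bounds this difference in total variation on path space by
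$$CNn\,\Delta^{b+1}_{s_{b+1}},$$
uniformly in the input.

Subsystem $c$ comes last, so only its endpoint matters. For that subsystem, (7) gives the bound
$$
Cn\kappa_0^n\,\Delta^{c+1}_{s_{c+1}}\sum_iV(X^{c,i}_{s_c})
$$
for some $\kappa_0<1$. Multiplying the $m$ bounds and using (5),
$$
\|\chi_{\mathbf s}\|_{\rm TV}\le CN^mn^m\kappa_0^n\prod_b\Delta^b_{s_b}
\le CN^mn^m(\kappa_0/\kappa^m)^n\prod_b\bar\Delta^b_t .
$$
At most $m(n+1)^{m-1}$ vectors $\mathbf s$ have a given $n$. Choose $\kappa$ with $\kappa^m>\kappa_0$, sum over $n$, and apply (8) and (9). ∎

*Proof of Corollary 2.* For $a\le1/2$, apply Theorem 1 with $\Delta_t^b=a\operatorname{diam}\Gamma$.

Let $a>1/2$. Let $\mathcal K_t$ be the memoryless step, which uses $\Phi(\mathbf x^{b+1})$ as the parameter in (1). It preserves $\pi$, because $\mathbf x^{b+1}$ stays fixed and each $\mathbf P_\theta$ preserves $\rho^{\otimes N}$. This is the invariance argument of Chok et al. (2025).

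Put $\mathbf V=\sum_{b,i}V(x^{b,i})$. In $m$ consecutive steps, each particle moves once. The product $\mathcal K$ of those steps therefore satisfies $\mathcal K\mathbf V\le\lambda\mathbf V+mNL_0$, and $\mathcal K\ge\epsilon_R^{mN}\nu_R^{\otimes mN}$ on $\{\mathbf V\le R\}$. By Harris' theorem, for zero-mass $\xi$,
$$\|\xi\mathcal K_{s+1}\cdots\mathcal K_t\|_{\mathbf V}\le C_N\kappa_N^{t-s}\|\xi\|_{\mathbf V}.$$

For $t>m$, (2) gives $|\Theta^{b+1}_{t-1}-\Phi(\mathbf X^{b+1}_{t-1})|\le(1-a)\operatorname{diam}\Gamma$. Write $\mu_t=\operatorname{Law}(\mathbf X_t)$. Assumption 2 and (5) yield
$$\|\mu_t-\mu_{t-1}\mathcal K_t\|_{\mathbf V}\le C_N(1-a).$$
Telescoping from time $m$ gives $\|\mu_t-\pi\|_{\mathbf V}\le C_N(\kappa_N^t+1-a)$. Since $a^m\ge2^{-m}$, the result follows. ∎

### A.3 Estimates for one subsystem

In this section and the next, Assumptions 1, 3 and 4 hold. Center $\phi$ so that $\rho(\phi)=0$, and write $\eta(\mathbf x)=\delta_{\mathbf x}(\phi)$. Constants depend on $\phi$ only through its dimension and the bounds $C_\beta$. Fix
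$$
K=2m,\qquad J=3K+2,\qquad L=KJ,\qquad A=L+K+1,\qquad p=m(A+K).
$$

Let $\mathcal F_n$ consist of the coordinates of $\partial^\alpha_\vartheta P_\vartheta\phi$, for $\vartheta\in\Gamma^n$ and $|\alpha|\le K$. By Lemma 6, there is $\kappa_1<1$ such that these functions, and those with one more derivative, are bounded by $C\kappa_1^{2n}V^{1/p}$. Define
$$
S(\mathbf x)=\sup_{n\ge0}\ \kappa_1^{-n}\sup_{f\in\mathcal F_n}|\delta_{\mathbf x}(f)|,
\qquad
W(\mathbf x)=\delta_{\mathbf x}(V^{1/p})+\sqrt N\,S(\mathbf x).
$$
Note that $W\ge1$ and $|\eta|\le CN^{-1/2}W$.

**Lemma 7 (Fluctuations under feedback).** *For every $b$ and $t$,*
$$\|W(\mathbf X_t^b)\|_{L^p}\le C(1+\sqrt N\kappa^t).$$

*Proof.* The first term of $W$ is controlled by (5). Let $\mathbf Z_0,\dots,\mathbf Z_\ell$ be the successive states of subsystem $b$ up to time $t$, and let $\zeta_j$ be the parameter of its $j$th move. Put
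$$M_j(f)=\delta_{\mathbf Z_j}(f)-\delta_{\mathbf Z_{j-1}}(P_{\zeta_j}f).$$
Pathwise,
$$
\delta_{\mathbf Z_\ell}(f)=\delta_{\mathbf Z_0}(P_{\zeta_1}\cdots P_{\zeta_\ell}f)+\sum_{j=1}^\ell M_j(P_{\zeta_{j+1}}\cdots P_{\zeta_\ell}f).
$$
The argument of $M_j$ depends on the future. However, it belongs to the deterministic class $\mathcal F_{n+\ell-j}$ whenever $f\in\mathcal F_n$. Hence
$$
S(\mathbf Z_\ell)\le C\kappa_1^{2\ell}\delta_{\mathbf Z_0}(V^{1/p})+\sum_{j=1}^\ell\sum_{n\ge\ell-j}\kappa_1^{-n}\sup_{\mathcal F_n}|M_j|. \tag{10}
$$

Equip $\mathcal F_n$ with the norm $\|f\|_*=\sup|f|/V^{1/p}$. It has radius at most $C\kappa_1^{2n}$. It is a union of at most $C(n+1)^K$ images of $\Gamma^n$, under maps with Lipschitz constant $C(n+1)\kappa_1^{2n}$. For $0<u\le1$, it is therefore covered by $(C(n+1)/u)^{C(n+1)}$ balls of radius $u\kappa_1^{2n}$.

Given the past before move $j$, the coordinates of $\mathbf Z_j$ are independent. By symmetrization, it suffices to bound the process $N^{-1}\sum_i\varepsilon_if(Z_j^i)$, where the $\varepsilon_i$ are independent signs. Given $\mathbf Z_j$, this process is sub-Gaussian for the metric $N^{-1/2}\delta_{\mathbf Z_j}(V^{2/p})^{1/2}\|f-f'\|_*$.

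Dudley's inequality bounds the $L^p$ norm of its oscillation by a constant times the integral of the square root of the log covering number (van der Vaart and Wellner, 1996, §§2.2–2.3). Together with (5), this gives
$$
\Big\|\sup_{\mathcal F_n}|M_j|\Big\|_{L^p}\le C(n+1)\kappa_1^{2n}N^{-1/2}.
$$
The double sum in (10) thus has $L^p$ norm at most $CN^{-1/2}$. Finally, $\ell\ge\lfloor t/m\rfloor$. ∎

Call $H:\mathsf X^N\to\mathbb R$ *regular* if $\rho^{\otimes N}(H)=0$, $|H|\le C$, and
$$
|H-\widehat H(\eta)|\le C(|\eta|+N^{-1/2})^J \tag{11}
$$
for a polynomial $\widehat H$ of degree less than $J$ with coefficients bounded by $C$.

Under $\rho^{\otimes N}$, every fixed moment of $\sqrt N\eta$ is bounded. Integrating (11) therefore gives the first of the following bounds. The second then follows from (11) when $|\eta|\le1$, and from boundedness otherwise:
$$
|\widehat H(0)|\le CN^{-1/2},\qquad |H|\le C(|\eta|+N^{-1/2})\le CN^{-1/2}W. \tag{12}
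$$

Put $\theta_*=\rho^{\otimes N}(\Phi)\in\Gamma$ and $\bar\Phi=\Phi-\theta_*$. Every coordinate of $\bar\Phi$ is regular. For large $N$, use the Taylor polynomial of $\Psi_N-\theta_*$; outside the ball of smoothness, (11) holds because $\Psi_N$ is bounded. For the finitely many other $N$, take $\widehat H=0$.

**Lemma 8 (Correlations without feedback).** *Let $\mathbf Z_0=\mathbf x$ and $\mathbf Z_j\sim\mathbf P_{\vartheta_j}(\mathbf Z_{j-1},\cdot)$, with $\vartheta\in\Gamma^n$ deterministic. Let $H_1,\dots,H_k$ be regular, where $1\le k\le K$. Let $n\ge n_1\ge\dots\ge n_k\ge0$, and set $n_2=0$ if $k=1$. Then*
$$G(\vartheta,\mathbf x)=\mathbb E\prod_{l=1}^kH_l(\mathbf Z_{n_l})$$
*satisfies, for $|\alpha|\le K$,*
$$
|\partial^\alpha_\vartheta G(\vartheta,\mathbf x)|\le C\kappa^{n_1-n_2}N^{-k/2}W(\mathbf x)^A .
$$

*Proof.* For one particle started at $x$, let $Q^1_x$ be the law of $z=(Z_{n_1},\dots,Z_{n_k})$. Let $Q^0_x$ be the law obtained by replacing the first coordinate with an independent sample from $\rho$. For $\tau\in[0,1]$, put $Q^\tau_x=(1-\tau)Q^0_x+\tau Q^1_x$.

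Write $\xi(z)=(\phi(z_1),\dots,\phi(z_k))$, $w=(1+|\xi|)^L$ and $\beta=1/(p(L+1))$. Then $w\le C\prod_lV^{\beta/k}(z_l)$. The measure $Q^1_x$ is a composition of $k$ kernels depending on disjoint blocks of $\vartheta$. In $Q^1_x-Q^0_x$, the last kernel spans $n_1-n_2$ moves and has $\rho$ subtracted from it. Integrate $z_1,z_2,\dots$ in turn, applying Lemma 6 with exponents $\beta/k,2\beta/k,\dots$. This gives
$$
\|\partial^\alpha_\vartheta Q^\tau_x\|_w\le CV^\beta(x),\qquad
\|\partial_\tau\partial^\alpha_\vartheta Q^\tau_x\|_w\le C\kappa^{n_1-n_2}V^\beta(x). \tag{13}
$$

Let $G^\tau$ be the integral of $\prod_lH_l$ against $\bigotimes_iQ^\tau_{x_i}$. Then $G^1=G$, and $G^0=0$ because $H_1$ is centered. It suffices to bound $\partial_\tau\partial_\vartheta^\alpha G^\tau$.

Let $\xi_i$ be the value of $\xi$ for particle $i$. Put $\bar\xi=N^{-1}\sum_i\xi_i$ and $U=1+\sqrt N|\bar\xi|$. By (11),
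$$
\prod_lH_l=\prod_l\widehat H_l+E,\qquad |E|\le CN^{-J/2}U^L .
$$

**The polynomial part.** This is a bounded number of monomials in $\bar\xi$, of degrees $g\le L$. By (12), a monomial of degree $g$ has coefficient $O(N^{-(k-g)_+/2})$. Cumulants add over independent particles, so
$$
\mathbb E\prod_{j=1}^g\bar\xi_{c_j}
=\sum_{\mathcal P}\prod_{D\in\mathcal P}\Big(N^{-|D|}\sum_i\operatorname{cum}_{Q^\tau_{x_i}}(\xi_{c_j}:j\in D)\Big).
$$
Here the $c_j$ index coordinates, and $\mathcal P$ runs over partitions of $\{1,\dots,g\}$.

If $|D|\ge2$, the cumulant is a polynomial of degree at most $L$ in moments controlled by (13). The corresponding factor and its $\vartheta$-derivatives are therefore bounded by
$$CN^{1-|D|}\delta_{\mathbf x}(V^{L\beta})\le CN^{-|D|/2}W.$$
A $\tau$-derivative contributes a further factor $\kappa^{n_1-n_2}$.

If $|D|=1$, the factor is a coordinate of $\delta_{\mathbf x}(P_{\vartheta_1}\cdots P_{\vartheta_{n_l}}\phi)$, multiplied by $\tau$ when $l=1$. It and its derivatives are at most $\kappa_1^{n_l}N^{-1/2}W$. Its $\tau$-derivative vanishes unless $l=1$.

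By the product rule, the polynomial part contributes at most $C\kappa^{n_1-n_2}N^{-k/2}W^L$.

**The remainder.** The derivative $\partial_\tau\partial_\vartheta^\alpha\bigotimes_iQ^\tau_{x_i}$ is a sum over the $N^{|\alpha|+1}$ assignments of derivatives to particles. Fix one assignment, and let $D$ be the set of differentiated particles. Then
$$
U\le U_D\prod_{i\in D}(1+|\xi_i|),\qquad U_D=1+N^{-1/2}\Big|\sum_{i\notin D}\xi_i\Big|.
$$
The particles outside $D$ are independent and have probability laws. Center their sum and apply the Marcinkiewicz–Zygmund inequality:
$$
\|U_D\|_{L^L}\le1+C\sqrt NS(\mathbf x)+C\sum_{i\in D}V^\beta(x_i)+C\delta_{\mathbf x}(V^\beta)^{1/L}
\le CW\prod_{i\in D}V^\beta(x_i).
$$
By (13), this assignment contributes at most
$$C\kappa^{n_1-n_2}N^{-J/2}W^L\prod_{i\in D}V^{1/p}(x_i).$$
The sum of the last product over all assignments is at most $(NW)^{K+1}$. Since $K+1-J/2=-K/2\le-k/2$, the result follows. ∎

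### A.4 The higher-order bound

*Proof of Theorem 3.*

**Step 1: Reduction to regular statistics.** Append to $\phi$ the centered versions of the bounded functions $x\mapsto\prod_{\iota\in I'}f_\iota(x)$, for $I'\subset I$.

Let $I_b$ be the labels in $I$ that belong to subsystem $b$. Let $U_b(\mathbf x)$ be the average of $\prod_{\iota\in I_b}f_\iota(x_{i(\iota)})$ over injections $i:I_b\to\{1,\dots,N\}$. Exchangeability is preserved by the dynamics, so the expectation in the theorem equals $\mathbb E\prod_bU_b(\mathbf X_t^b)$.

By inclusion–exclusion over coinciding indices, $U_b$ is a polynomial in the appended coordinates of $\eta$. Its degree and coefficients are bounded in terms of $|I|$. Hence $F_b=U_b-\prod_{\iota\in I_b}\rho(f_\iota)$ is regular.

Expand $\prod_bU_b$ in the $F_b$. Since $\bar a_t\le1$, it suffices to prove
$$
|\mathbb EF(\mathbf X_t)|\le C\kappa^t+C\bar a_t^{\,2m-r}N^{-m},\qquad F(\mathbf x)=\prod_{b\in B}F_b(\mathbf x^b), \tag{14}
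$$
for each nonempty set $B$ of subsystems met by $I$. From now on, $r=|B|$.

Let $t_0=\lfloor t/2\rfloor$, and take $\kappa$ from Lemma 7. If $N^{-1/2}<\kappa^{t_0}$, then (12) and Lemma 7 give $|\mathbb EF(\mathbf X_t)|\le C\kappa^{t_0}$, which proves (14) after increasing $\kappa$. We may therefore assume that
$$
\|W(\mathbf X^b_s)\|_{L^p}\le C\qquad\text{for all }b\text{ and all }s\ge t_0. \tag{15}
$$

**Step 2: Backward expansion.** Fix a step $s$ and let $b\equiv s$. For $\theta\in\Gamma^m$, let $\Lambda_s\theta$ be obtained by replacing $\theta^b$ with $(1-a_s)\theta^b+a_s\theta_*$. Then $\Theta_s$ differs from $\Lambda_s\Theta_{s-1}$ only by $a_s\bar\Phi(\mathbf X_s^b)$ in component $b$. Define
$$
T_{s,j}u(\theta,\mathbf x)=\frac{a_s^j}{j!}\int\nabla^j_{\theta^b}u(\Lambda_s\theta,\mathbf y)\big[\bar\Phi(\mathbf y^b)^{\otimes j}\big]\,\mathbf P_{\theta^{b+1}}(\mathbf x^b,d\mathbf y^b),
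$$
where $\mathbf y$ agrees with $\mathbf x$ outside subsystem $b$. Since $\Gamma$ is convex, Taylor's formula gives, for $i\ge1$,
$$
\Big|\mathbb Eu(\Theta_s,\mathbf X_s)-\sum_{j<i}\mathbb E\,T_{s,j}u(\Theta_{s-1},\mathbf X_{s-1})\Big|
\le a_s^i\,\mathbb E\Big[|\bar\Phi(\mathbf X_s^b)|^i\sup_\theta|\nabla_\theta^iu(\theta,\mathbf X_s)|\Big]. \tag{16}
$$

For a word $\mathbf j=(j_{s+1},\dots,j_t)$ of nonnegative integers, put
$$u_{s,\mathbf j}=T_{s+1,j_{s+1}}\cdots T_{t,j_t}F,\qquad |\mathbf j|=\sum_vj_v.$$
Start from $F$ at time $t$ and work backwards. At each step, apply (16) to each $u_{s,\mathbf j}$ with $i=2m-r-|\mathbf j|$. We obtain
$$
|\mathbb EF(\mathbf X_t)|\le\sum_{|\mathbf j|<2m-r}\mathbb E|u_{t_0,\mathbf j}(\Theta_{t_0},\mathbf X_{t_0})|
+\sum_{s=t_0+1}^t\ \sum_{|\mathbf j|<2m-r}R_{s,\mathbf j}, \tag{17}
$$
where $R_{s,\mathbf j}$ is the corresponding right side of (16).

**Step 3: Factorization.** Fix $s$ and $\mathbf j$, and put $n=t-s$. Give subsystem $b$ one *mark* at time $t$ if $b\in B$. Give it $j_v$ further marks at each time $v\equiv b$. Let $e_b=\sum_{v\equiv b}j_v$.

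Let $\vartheta^b(\theta^{b+1})$ be the sequence of parameters that subsystem $b$ receives during $(s,t]$ when the parameters start from $\theta$ and follow the maps $\Lambda_v$. Each entry lies in $\Gamma$ and is affine in $\theta^{b+1}$, with scalar slope in $[0,1]$.

We claim that $u_{s,\mathbf j}$ equals $\prod_va_v^{j_v}$ times a linear combination of products
$$
\prod_b(\partial^{\alpha_b}G_b)\big(\vartheta^b(\theta^{b+1}),\mathbf x^b\big),\qquad|\alpha_b|=e_{b+1}. \tag{18}
$$
The coefficients are constants whose absolute values sum to at most $(C(n+1))^{|\mathbf j|}$. Each $G_b$ is as in Lemma 8, with one regular factor per mark. That factor is $F_b$ or a coordinate of $\bar\Phi$, evaluated at the time of the mark. If there are no marks, $G_b=1$.

The claim is clear for the empty word. Now apply $T_{s,j}$, with $b\equiv s$, to (18).

- Only factor $b-1$ depends on $\theta^b$. By the chain rule, it acquires $j$ derivatives and produces at most $(C(n+1))^j$ terms. Evaluation at $\Lambda_s\theta$ starts its parameter recursion one step earlier.
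- Only factor $b$ depends on $\mathbf y^b$. Multiplying by $j$ coordinates of $\bar\Phi$ and integrating prepends one move, followed by $j$ marks. The new move has its own parameter variable, evaluated at $\theta^{b+1}$, on which $\partial^{\alpha_b}$ does not act.

Differentiation under the integral is justified by Assumption 3 and the boundedness of regular statistics. This proves the claim by induction.

**Step 4: Every word in (17) decays.** Suppose $|\mathbf j|<2m-r$ and $u_{s,\mathbf j}\not\equiv0$. For $v\in(s,t]$, let $k_b(v)$ count the marks of subsystem $b$ at times at least $v$. Write $k_b(v)=\mathbf 1_{b\in B}+e_b(v)$.

The function associated with the suffix $(j_v,\dots,j_t)$ is also nonzero. In its representation (18), no constant factor $G_b=1$ can be differentiated. Therefore
$$
e_b(v)\ge1\quad\Longrightarrow\quad k_{b-1}(v)\ge1 .
$$

We claim that some subsystem has $k_b(v)=1$. Otherwise,
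$$k_b(v)\ge1\ \Longrightarrow\ k_b(v)\ge2\ \Longrightarrow\ e_b(v)\ge1\ \Longrightarrow\ k_{b-1}(v)\ge1.$$
Starting in $B$ and going around the ring, we would find at least two marks in every subsystem. This contradicts $r+|\mathbf j|<2m$.

By the pigeonhole principle, one subsystem has $k_b(v)=1$ for at least $n/m$ values of $v$. These values form the interval between its last two marks, or between $s$ and its only mark. The subsystem moves at least $n/m^2-1$ times in that interval. For its factor, Lemma 8 thus applies with $n_1-n_2\ge n/m^2-1$.

Apply Lemma 8 to every marked factor in (18), after taking up to $2m-r-|\mathbf j|$ further derivatives. No factor has more than $K$ marks or $K$ derivatives, and the total number of marks is $r+|\mathbf j|$. Absorbing powers of $n+1$ into the exponential, we find $\kappa_2<1$ such that
$$
\sup_\theta|\nabla^i_\theta u_{s,\mathbf j}(\theta,\mathbf x)|
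\le C\kappa_2^n\Big(\prod_va_v^{j_v}\Big)N^{-(r+|\mathbf j|)/2}\prod_bW(\mathbf x^b)^A \tag{19}
$$
for $0\le i\le2m-r-|\mathbf j|$.

**Step 5: Summation.** At most $(n+1)^{2m}$ words of length $n$ occur in (17). By (15) and (19), the first sum in (17) is at most $C\kappa^t$.

In $R_{s,\mathbf j}$ we have $i+|\mathbf j|+r=2m$. Combining (12), (15), (19) and Hölder's inequality gives
$$
R_{s,\mathbf j}\le C\kappa_2^n\Big(\max_{s\le v\le t}a_v\Big)^{2m-r}N^{-m}
\le C(\kappa_2/\kappa^{2m})^n\,\bar a_t^{\,2m-r}N^{-m}.
$$
Choose $\kappa$ with $\kappa^{2m}>\kappa_2$, and sum over the words and over $n$. This proves (14). ∎

### A.5 The lower bounds

*Proof of Theorem 4.* We use a positivity argument in the spirit of duality for spin systems (Liggett, 1985). Consider a monomial in the particles and parameters at time $s$, and let $b\equiv s$. Its conditional expectation given time $s-1$ is computed in two stages:

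1. Replace $\theta^b$ by $(1-a_s)\theta^b+a_sN^{-1}\sum_ix^{b,i}$. Expand, and use $(x^{b,i})^2=1$.
2. Replace each remaining $x^{b,i}$ by $\frac14(1+\theta^{b+1})x^{b,i}$.

All coefficients are nonnegative, and every monomial has nonnegative expectation at time zero. By induction, the same is true at every time. We may therefore discard terms to obtain a lower bound.

For $m=1$, this gives
$$\mathbb EX_t^{1,1}\ge\tfrac14\mathbb E[\Theta^1_{t-1}X^{1,1}_{t-1}]\ge a_{t-1}/(4N).$$

For $m\ge2$, start from $\prod_{b\in B}x^{b,1}$ and go backwards in time. The subsystems are then visited in decreasing cyclic order. In stage 2 we keep the term $\frac14x^{b,i}$ unless stated otherwise.

*Filling the ring.* If some subsystem is absent from the monomial, choose $b$ present with $b+1$ absent. At the next visit to $b$, keep the term containing $\theta^{b+1}$. At the following visit to $b+1$, keep $a_sN^{-1}\sum_ix^{b+1,i}$ in its place. By symmetry, this may be replaced by $a_sx^{b+1,1}$.

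Each such addition takes at most $2m$ steps. After $m-r$ additions, the monomial is $\prod_bx^{b,1}$, and the weights have contributed at least $a_-^{m-r}$.

*Emptying the ring.* During the next $m$ steps, keep the term containing $\theta^{b+1}$ at each visit to $b$. Only at the last of these steps is the visited subsystem's own parameter already present. Retain it, at a cost of at least $1-a_+$. The monomial is now $\prod_bx^{b,1}\theta^b$.

During the following $m$ steps, replace each $\theta^b$ by $a_sx^{b,1}/N$. This leaves the constant monomial $1$ and contributes at least $(a_-/N)^m$.

We used at most $2m^2$ steps. Each contributes at most one factor $1/4$, because no subsystem has more than one particle present in stage 2. Multiplying the contributions proves the theorem. ∎

### A.6 Verification for Metropolis-adjusted kernels

*Proof of Proposition 5.* The drift argument follows Jarner and Hansen (2000) and Atchadé (2006), with a small exponent as in Schreck et al. (2016). We include it to cover both acceptance rules.

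Write $y=x+z$ and $w=\rho(y)/\rho(x)$. The density of accepted moves is
$$
p_\theta(x,y)=\big(q_\theta(x,y)^{-\gamma}+(wq_\theta(y,x))^{-\gamma}\big)^{-1/\gamma},
$$
where $\gamma=\infty$ means the minimum. The product $\rho(x)p_\theta(x,y)$ is symmetric, so $\rho$ is invariant. Since $D$ is bounded and $\Gamma$ is compact, there are positive multiples $g_1,g_2$ of centered Gaussian densities with
$$
g_1(z)\min(1,w)\le p_\theta(x,y)\le g_2(z)\min(1,w). \tag{20}
$$

For $w\le1$, concavity gives $w^{1-\sigma}-w\le\sigma$. Hence
$$
\frac{P_\theta V(x)}{V(x)}-1\le\sigma\int g_2(z)\,dz-\int_{w>1}g_1(z)(1-w^{-\sigma})\,dz. \tag{21}
$$
Choose $c_0\in(0,1)$ so that the limit superior in (4) is below $-c_0$. Let $z$ lie in the ball of radius $c_0/4$ around $-x/(2|x|)$. For large $|x|$, along the segment from $x$ to $y$,
$$z\cdot\nabla\log\rho\ge(c_0/4)|\nabla\log\rho|.$$
Thus $w\to\infty$ uniformly on this ball as $|x|\to\infty$. The limit inferior of the last integral in (21) is then bounded below by a positive constant independent of $\sigma$.

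For small $\sigma$, this gives the drift inequality outside a compact set. On that set, (21) bounds $P_\theta V$. Sublevel sets of $V$ are compact, so (20) gives minorization.

Every $\theta$-derivative of positive order of $\log q_\theta(x,y)$ or $\log q_\theta(y,x)$ is $O(1+|z|^2)$. The function $\log p_\theta$ is a Lipschitz function of $\log q_\theta(x,y)$ and $\log w+\log q_\theta(y,x)$. For finite $\gamma$, that function has bounded derivatives of every positive order. Therefore
$$
|\partial^\alpha_\theta p_\theta(x,y)|\le C_\alpha(1+|z|^2)^{|\alpha|}g_2(z)\min(1,w).
$$
For $\gamma=\infty$, the corresponding Lipschitz bound holds. If also $D=0$, then $p_\theta=q_\theta\min(1,w)$, and the bound holds for every $\alpha$.

We have $\min(1,w)V^\beta(y)\le V^\beta(x)$, and the rejection probability is $1-\int p_\theta(x,y)\,dy$. Integrating the preceding bounds gives Assumptions 2 and 3 in the stated cases.

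Finally, take $\phi(x)=(x,xx^\top)$. By (4), $V$ grows faster than every polynomial. For large $N$, the cap is inactive on a fixed neighborhood of $\rho(\phi)$. On that neighborhood,
$$\Psi_N(M_1,M_2)=\varepsilon I_d+\tfrac N{N-1}(M_2-M_1M_1^\top),$$
which proves Assumption 4. ∎
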